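# Kleisli Galois Connections Are Constructive, in Three Inclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleisli Galois connections were introduced by Darais and Van Horn to let one calculate an abstract interpreter from its specification and then run the result. Their main theorem states that these connections, whose abstraction maps return downward-closed sets, are isomorphic to constructive Galois connections, whose abstraction maps return single values.

We prove this theorem with one cycle of three inclusions. The proof applies each of the two Galois connection laws once. It needs no monad law, no comparison of witnesses, and no theorem on the uniqueness of adjoints. It works in the original setting of preorders in type theory, with existentials read as dependent sums. In set theory it covers posets without choice, and preorders with choice.

The underlying idea is known from the Cauchy completeness of ordered sets. Our contribution is to remove the surrounding steps and to check that each remaining ingredient is needed.

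## 1. Introduction

Abstract interpretation [5] relates a program's semantics to its static approximation by a Galois connection. In the calculational style [4], the connection supplies a specification, which is rewritten until an algorithm appears. Constructive proof assistants make this difficult, because abstraction functions are often not computable.

Darais and Van Horn [6] meet the difficulty with two variants of Galois connections. In a *Kleisli* Galois connection, abstraction is a specification $\alpha : A \to \wp(B)$. In a *constructive* Galois connection, it is a function $\eta : A \to B$. Their Theorem 5 shows that the two notions are isomorphic, and their sequel [7] singles this out as the main theorem of the metatheory. It is the right-hand side of figure 1.

$$
\begin{array}{ccccc}
\text{classical, of the form} & & \text{Kleisli} & & \text{constructive}\\
(\alpha^*,\gamma^*) & \overset{\text{Theorem 2}}{\longleftrightarrow} & (\alpha,\gamma) & \overset{\text{Theorem 1}}{\longleftrightarrow} & (\eta,\gamma)
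\end{array}
$$

**Figure 1:** The three presentations of a connection.

This paper gives a shorter proof of that isomorphism. The original proof extracts $\eta$, establishes the Galois connection laws for it, and then uses uniqueness of adjoints to conclude that $\alpha(x)$ is the set of elements below $\eta(x)$. We prove this last equation first. Extensiveness supplies a $y$ for which

$$\alpha(x)\ \subseteq\ \alpha^*(\gamma(y))\ \subseteq\ \mathit{return}(y)\ \subseteq\ \alpha(x),$$

and we take $\eta(x) := y$. The laws required of $\eta$ are then the laws already assumed of $\alpha$.

Category theorists know an equivalent result, and their proofs are more direct than the original. The shortest self-contained one we know, by Bílková, Kurz, Petrişan and Velebil [1], appeals to the laws five times. Ours appeals to them twice. The gain comes from deleting steps and involves no new principle; section 5 gives a detailed comparison.

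***Contributions*** We give:

1. a proof of the isomorphism, in the generality of [6] and with the same computational content, that applies each law once;
2. examples showing that the construction needs both laws and, for preorders, the choice of a witness; and
3. short proofs of the accompanying lifting and uniqueness results, none of which the main proof uses.

The proofs are on paper and have not been machine-checked. We do not revisit the Agda case study of [6].

## 2. Galois Connections with a Specification Effect

We use the definitions of [6, sections 4.2 and 4.4].

***Orders and equality*** Throughout, $A$ and $B$ are preorders, and $A \nearrow B$ is the space of monotone functions, ordered pointwise. As in [6, section 5.1], two elements count as equal when each is below the other. For posets this is ordinary equality. Two connections are equal when their component functions are.

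***Existentials*** As in [6], an existential is a dependent sum, so its witness is available by projection. Section 3.2 explains how to read the proof in set theory.

***Powersets*** Let $\wp(A)$ consist of the downward-closed subsets of $A$, ordered by inclusion. For $f \in A \nearrow \wp(B)$ and $\eta : A \to B$, define

$$
\mathit{return}(x) := \{x' \mid x' \sqsubseteq x\},\qquad
f^*(X) := \bigcup_{x\in X} f(x),\qquad
\mathit{pure}(\eta) := \mathit{return}\circ\eta .
$$

Being a union, $f^*(X)$ is monotone in both $f$ and $X$, and so respects equality in both. For $Y\in\wp(B)$, reflexivity and downward closure give the two directions of

$$\mathit{return}(y)\subseteq Y \iff y\in Y. \tag{1}$$

The case $Y=\mathit{return}(y')$ reads

$$\mathit{return}(y)\subseteq \mathit{return}(y') \iff y\sqsubseteq y'. \tag{2}$$

### 2.1 Kleisli Galois Connections

A Kleisli Galois connection between $A$ and $B$ consists of $\alpha\in A\nearrow\wp(B)$ and $\gamma\in B\nearrow\wp(A)$ satisfying

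$$
\begin{aligned}
\mathit{extensive}^m &: \ \forall x.\ \ \mathit{return}(x)\subseteq\gamma^*(\alpha(x)),\\
\mathit{reductive}^m &: \ \forall y.\ \ \alpha^*(\gamma(y))\subseteq \mathit{return}(y).
\end{aligned}
$$

### 2.2 Constructive Galois Connections

A constructive Galois connection between $A$ and $B$ consists of $\eta\in A\nearrow B$ and $\gamma\in B\nearrow\wp(A)$ satisfying

$$
\begin{aligned}
\mathit{extensive}^c &: \ \forall x.\ \ \mathit{return}(x)\subseteq\gamma^*(\mathit{pure}(\eta)(x)),\\
\mathit{reductive}^c &: \ \forall y.\ \ \mathit{pure}(\eta)^*(\gamma(y))\subseteq \mathit{return}(y).
\end{aligned}
$$

These are exactly the Kleisli laws with $\mathit{pure}(\eta)$ in place of $\alpha$.

For example, let $A=\mathbb Z$ be discretely ordered and let $B=\{\bot,-,0,+,\top\}$ be the lattice of signs, with its usual concretization. The constructive presentation has $\eta(3)=+$, and the Kleisli presentation has $\alpha(3)=\{\bot,+\}$.

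## 3. The Isomorphism by Calculation

### 3.1 Calculating the Abstraction Function

**Theorem 1** (Isomorphism). *For all preorders $A$ and $B$, with equality and existentials as in section 2, the map*

$$(\eta,\gamma)\ \mapsto\ (\mathit{pure}(\eta),\gamma)$$

*is an isomorphism from the constructive Galois connections between $A$ and $B$ to the Kleisli Galois connections between them.*

*Proof.* By (2), $\eta$ is monotone if and only if $\mathit{pure}(\eta)$ is, and $\eta=\eta'$ if and only if $\mathit{pure}(\eta)=\mathit{pure}(\eta')$. The laws on the two sides are the same. So it suffices to construct, for each Kleisli Galois connection $(\alpha,\gamma)$, a function $\eta$ with $\alpha=\mathit{pure}(\eta)$.

Fix $x$. Since $x\in\mathit{return}(x)$, the law $\mathit{extensive}^m$ yields a $y\in\alpha(x)$ with $x\in\gamma(y)$. Define $\eta(x):=y$ and calculate:

$$
\begin{array}{rll}
\alpha(x) & \subseteq\ \alpha^*(\gamma(y)) & \quad \text{⟅ } x\in\gamma(y) \text{ ⟆}\\
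& \subseteq\ \mathit{return}(y) & \quad \text{⟅ } \mathit{reductive}^m \text{ ⟆}\\
& \subseteq\ \alpha(x) & \quad \text{⟅ } y\in\alpha(x) \text{ and (1) ⟆}
\end{array}
$$

Hence $\alpha(x)=\mathit{return}(\eta(x))$. ∎

### 3.2 Computational Content

The proof is a short program. Write $\mathit{down}$ for the downward closure of $\alpha(x)$ and $\mathit{mon}$ for the monotonicity of $\alpha$. Then $\eta$, the two inclusions between $\alpha(x)$ and $\mathit{return}(\eta(x))$, and the monotonicity of $\eta$ are given by:

$$
\begin{array}{lll}
(\eta(x),\,p_x,\,q_x) & :=\ \mathit{extensive}^m(x)(\mathit{refl}) & :\ \exists y.\ y\in\alpha(x)\wedge x\in\gamma(y)\\
\mathit{to}_x & :=\ \lambda r.\ \mathit{reductive}^m(\eta(x))(x,q_x,r) & :\ z\in\alpha(x)\to z\sqsubseteq\eta(x)\\
\mathit{from}_x & :=\ \lambda s.\ \mathit{down}(s,p_x) & :\ z\sqsubseteq\eta(x)\to z\in\alpha(x)\\
\mathit{mon}_\eta & :=\ \lambda h.\ \mathit{to}_{x'}(\mathit{mon}(h,p_x)) & :\ x\sqsubseteq x'\to\eta(x)\sqsubseteq\eta(x')
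\end{array}
$$

No axiom occurs in these terms. As in [6], $\eta$ is the first projection of the evidence for extensiveness, so it can be executed whenever that evidence can.

The proof also reads in set theory. If $B$ is a poset, the calculation shows that some $y$ satisfies $\alpha(x)=\mathit{return}(y)$, and (2) shows that there is only one. This defines $\eta$ without choice. If $B$ is only a preorder, the axiom of choice selects the witnesses.

### 3.3 What Cannot Be Removed

The construction of $\eta$ applies extensiveness once, applies reductiveness once, and selects a witness. Each is needed to reach $\alpha=\mathit{pure}(\eta)$.

***Non-simplification 1: Drop extensiveness*** Let $A$ and $B$ be singletons, and let $\alpha$ and $\gamma$ return the empty set. Reductiveness holds, but the empty set is not of the form $\mathit{return}(y)$.

***Non-simplification 2: Drop reductiveness*** Let $A=\{\bullet\}$ and $B=\{0,1\}$ be discrete, with $\alpha(\bullet)=B$ and $\gamma(y)=A$. Extensiveness holds, but $B$ is not of the form $\mathit{return}(y)$.

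***Non-simplification 3: Drop the selection of witnesses*** Work in set theory and let $p:B\to A$ be any surjection. Order $A$ discretely, and put $y\sqsubseteq y'$ when $p(y)=p(y')$. The maps $\alpha(x):=p^{-1}(x)$ and $\gamma(y):=\{p(y)\}$ are monotone, have downward-closed values, and satisfy

$$\gamma^*(\alpha(x))=\{x\}=\mathit{return}(x),\qquad \alpha^*(\gamma(y))=p^{-1}(p(y))=\mathit{return}(y).$$

If $\alpha=\mathit{pure}(\eta)$, then $\eta(x)\in p^{-1}(x)$, so $\eta$ is a section of $p$. The set-theoretic form of Theorem 1 for all preorders therefore implies the axiom of choice. This connection with choice is known; see [2] and [3, section 5.1].

## 4. Recovering the Surrounding Metatheory

This section completes figure 1 and recovers the lemmas on which the original proof depends. The arguments are standard, and Theorem 1 uses none of them.

### 4.1 Lifting to Classical Galois Connections

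A classical Galois connection is a pair of monotone maps $F$ and $G$ with $\mathit{id}\sqsubseteq G\circ F$ and $F\circ G\sqsubseteq \mathit{id}$. Write $g\diamond f:=g^*\circ f$ for Kleisli composition.

**Lemma 1** (Extension). *For monotone powerset-valued functions $f$ and $g$ of matching types,*

$$\mathit{return}^*=\mathit{id},\qquad (g\diamond f)^*=g^*\circ f^*,\qquad f\sqsubseteq g\iff f^*\sqsubseteq g^*.$$

*Proof.* A downward-closed $X$ is the union of the sets $\mathit{return}(x)$ for $x\in X$, which gives the first equation. Both sides of the second send $X$ to the union of the sets $g(y)$ for $x\in X$ and $y\in f(x)$.

In the third claim, the forward direction is monotonicity of unions. For the converse, evaluate at $\mathit{return}(x)$. We have $f^*(\mathit{return}(x))=f(x)$ because $f$ is monotone, and likewise for $g$. ∎

**Theorem 2** (Lifting; Theorems 1–4 of [6]). *Maps $\alpha\in A\nearrow\wp(B)$ and $\gamma\in B\nearrow\wp(A)$ form a Kleisli Galois connection if and only if $\alpha^*$ and $\gamma^*$ form a classical one.*

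*Moreover, let $(\alpha_A,\gamma_A)$ be a Kleisli Galois connection between $A_1$ and $A_2$, and $(\alpha_B,\gamma_B)$ one between $B_1$ and $B_2$. For $f\in A_1\nearrow\wp(B_1)$ and $f^\sharp\in A_2\nearrow\wp(B_2)$,*

$$\alpha_B\diamond f\diamond\gamma_A\sqsubseteq f^\sharp\iff \alpha_B^*\circ f^*\circ\gamma_A^*\sqsubseteq (f^\sharp)^*.$$

*Proof.* The Kleisli laws say $\mathit{return}\sqsubseteq\gamma\diamond\alpha$ and $\alpha\diamond\gamma\sqsubseteq\mathit{return}$. By Lemma 1, extending both sides of an inequality gives an equivalent inequality, in which $\mathit{return}$ becomes $\mathit{id}$ and $\diamond$ becomes $\circ$. Apply this to the two laws and to $\alpha_B\diamond f\diamond\gamma_A\sqsubseteq f^\sharp$. ∎

### 4.2 Correspondence and Uniqueness

Later work [7, 8, 12] presents constructive Galois connections by a single equivalence. The next lemma shows that Theorem 1 covers that presentation too. It also contains Lemmas 9 and 10 of [6].

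**Lemma 2** (Correspondence). *Maps $\eta\in A\nearrow B$ and $\gamma\in B\nearrow\wp(A)$ form a constructive Galois connection if and only if*

$$\forall x,y.\quad x\in\gamma(y)\iff\eta(x)\sqsubseteq y.$$

*Proof.* The law $\mathit{reductive}^c$ says that $\mathit{return}(\eta(x))\subseteq\mathit{return}(y)$ whenever $x\in\gamma(y)$. By (2), this is the implication from left to right.

Since $\gamma$ is monotone, $\gamma^*(\mathit{return}(\eta(x)))=\gamma(\eta(x))$. By (1), the law $\mathit{extensive}^c$ therefore says $x\in\gamma(\eta(x))$. Again by monotonicity of $\gamma$, this is equivalent to the implication from right to left. ∎

Lemma 11 of [6], an input to the original proof, is now a consequence of the theorem.

**Corollary 1** (Uniqueness). *For Kleisli Galois connections $(\alpha_1,\gamma_1)$ and $(\alpha_2,\gamma_2)$ between $A$ and $B$, we have $\alpha_1=\alpha_2$ if and only if $\gamma_1=\gamma_2$.*

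*Proof.* By Theorem 1, write $\alpha_i=\mathit{pure}(\eta_i)$. By (2), $\alpha_i$ and $\eta_i$ determine each other. By Lemma 2, so do $\eta_i$ and $\gamma_i$: we have $\gamma_i(y)=\{x\mid\eta_i(x)\sqsubseteq y\}$, and $\eta_i(x)$ is a least $y$ with $x\in\gamma_i(y)$. ∎

## 5. Related Work

Theorem 1 belongs to two literatures, mechanized abstract interpretation and order-enriched category theory.

***Constructive Galois connections*** The definitions, the statements of Theorems 1 and 2, and the idea of projecting $\eta$ out of the evidence for extensiveness are due to Darais and Van Horn [6]. Their proof restates the laws as soundness and completeness properties, proves those for $\eta$, and closes the round trip with a uniqueness lemma. They develop the theory further in [7, 8]. Ranzato [12] relates constructive Galois connections to partitions and to classical connections, and cites the Kleisli isomorphism as established.

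***Adjoint relations*** A Kleisli Galois connection is an adjoint pair of monotone relations, with extensiveness as the unit and reductiveness as the counit. Bílková, Kurz, Petrişan and Velebil [1, Remark 2.6] show directly that such a pair comes from a monotone function. Their proof is the closest to ours, and our calculation combines its first and last steps. Figure 2 shows what is saved. Once $\alpha=\mathit{pure}(\eta)$ is proved first, both of their middle steps reduce to (2).

| Step | Darais and Van Horn [6] | Bílková et al. [1] | Theorem 1 |
|---|---|---|---|
| Obtain a witness | extensiveness | extensiveness | extensiveness |
| Compare two witnesses | not used | reductiveness, twice | not used |
| Show $\eta$ is monotone | not in the printed proof | extensiveness, details omitted | inherited from $\alpha$ |
| Prove the laws again for $\eta$ | Lemmas 9 and 10 | not used | not used |
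| Show $\alpha=\mathit{pure}(\eta)$ | uniqueness of adjoints (Lemma 11) | reductiveness | reductiveness |

**Figure 2:** The steps from $(\alpha,\gamma)$ to a monotone $\eta$ with $\alpha=\mathit{pure}(\eta)$.

For posets, Kurz, Moshier and Jung [9, section 2.2] sketch the existence and uniqueness of the witness in a footnote, leaving out monotonicity and the final equation. They treat adjoint relations between Priestley preorders in [10].

***Cauchy completeness*** In Lawvere's terms [11], the result says that ordered sets are Cauchy complete. Carboni and Street [2] study ordered objects from this viewpoint in general categories. Clementino and Hofmann [3, section 5.1] treat adjoint pairs with a one-point domain, and obtain the general case from a proposition on enriched categories.

The observation that the witness is a greatest element of $\alpha(x)$ belongs to this tradition, and our three inclusions express it as a calculation. Relative to that route, we save the reduction to a point and the enriched machinery. The pointwise idea is the same.

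## 6. Conclusions

The isomorphism between Kleisli and constructive Galois connections rests on the equation $\alpha(x)=\mathit{return}(\eta(x))$. Reductiveness makes every $y$ with $x\in\gamma(y)$ an upper bound of $\alpha(x)$, and extensiveness places one such $y$ inside $\alpha(x)$. When this equation is proved first, monotonicity, the laws for $\eta$, and both round trips follow from the definitions and (2).
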